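# Neural networks for smooth functionals and the Hilbertian entropy of convex sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $K$ be a compact convex subset of a real Banach space $X$, and let $h_n(K)$ be the supremum of the $n$-th entropy numbers of its images under linear contractions into Hilbert space. Let $r\ge2$ and $\theta>1$. We prove that the functionals of Hölder smoothness $r$ on $X$ can be approximated on $K$ to the order $(\log N)^{-r\theta}$, using $N$ continuously chosen parameters, if and only if $h_n(K)=\mathcal O(n^{-\theta})$. This order is attained by networks with one fixed hidden layer and linear training. Ordinary entropy does not determine the answer: if the entropy numbers of $K$ have the order $n^{-a}$, $a>1$, the exponent is $ra$ in $L^p$, $2\le p<\infty$, but $r(a+1/2)$ in $L^1$. The characterization fails for $r<2$, for $\theta=1$, and without convexity.

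## 1 Introduction

At a fixed time, the output of a nonlinear system is a functional of its input signal. A model of the system has to approximate this functional on the set of signals which can occur. Sandberg [20] and Chen and Chen [6] showed that a neural network, fed with finitely many linear measurements of the signal, can do so when the set is compact and the functional is continuous. Mhaskar and Hahm [17] then asked how the size of the network depends on the set and on the regularity of the functional. For Lipschitz functionals on $L^p$, and signals of smoothness $\alpha$ in $s$ variables, their networks with $N$ neurons have an error of the order $(\log\log N/\log N)^{\alpha/s}$. For $p=2$, they proved that no model with $N$ continuously chosen parameters can improve on $(\log N)^{-\alpha/s}$.

The question has returned in the study of operator learning. Song, Fan, Chen and Zhou [22] obtained similar rates for deep networks. Lanthaler [13], and recently Liu and Shen [15], derived lower bounds for Lipschitz or Hölder continuous operators from the metric entropy of the set of inputs. For differentiable functionals, Lanthaler and Stuart [14] and Kovachki, Lanthaler and Mhaskar [12] proved logarithmic lower bounds on sets containing suitable cubes. Upper bounds for particular smooth classes are given by Song, Liu, Fan and Zhou [23] and by Jiao [9]. These results do not identify the property of a general set of signals which fixes the rate.

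The natural guess is to cover the set by $N$ balls and use a Taylor polynomial on each, so that the error is the $r$-th power of the covering radius. We show that this guess is wrong in general, and find the quantity which replaces it. For smoothness $r\ge2$, one must first map the set into Hilbert space by a linear contraction, chosen to make the covering radius as large as possible. We call the resulting radii the Hilbertian entropy numbers. For convex sets whose Hilbertian entropy numbers decay like $n^{-\theta}$, $\theta>1$, we determine the exact order of approximation in every Banach space. One hidden layer attains it, with no factor $\log\log N$. The same order governs identification from noisy observations.

It is classical that $L^p$, $p<2$, carries no twice continuously differentiable bump function (see Bonic and Frampton [5]). Our results measure how much this scarcity of smooth functions helps in approximation.

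Section 2 contains the statements and a discussion of their hypotheses. Section 3 contains the proofs.

## 2 Main Results

Let $X$ be a real Banach space with unit ball $B_X$. The Euclidean norm and unit ball, in any dimension, are denoted by $|\cdot|$ and $B$. We write $L^p=L^p([-1,1]^s)$, with continuous functions understood when $p=\infty$. The least number of translates of a set $E$ which cover a set $A$ is $\mathcal N(A,E)$. For a compact set $K\subset X$, the *entropy numbers* and the *Hilbertian entropy numbers* are

$$e_n(K):=\inf\{\epsilon:\mathcal N(K,\epsilon B_X)\le2^n\},\qquad h_n(K):=\sup_T e_n(TK),\tag{2.1}$$

where $T$ runs over the linear operators $X\to\ell^2$ of norm at most $1$. Clearly $h_n(K)\le e_n(K)$. The definition imitates that of the Chang numbers [18]. We assume that $K\subset B_X$; a dilation affects only constants.

Let $r=\ell+\beta$, where $\ell\ge0$ is an integer and $0<\beta\le1$. The class $\mathcal F_r$ consists of the $\ell$ times Fréchet differentiable functionals $F:X\to\mathbb R$ such that

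$$\|D^jF(f)\|\le1\quad(0\le j\le\ell),\qquad\|D^\ell F(f)-D^\ell F(g)\|\le\|f-g\|^\beta,\qquad f,g\in X.\tag{2.2}$$

As in [17], the functionals are defined on the whole space, and the activation function $\phi:\mathbb R\to\mathbb R$ is assumed to be infinitely differentiable near a point $b$ with

$$\phi^{(j)}(b)\ne0,\qquad j=0,1,\dots.\tag{2.3}$$

The logistic and Gaussian functions are examples [16]. The positive constants $c,c_1,\dots$ depend at most on $r$ and $\theta$, unless we say otherwise, and may change from one occurrence to the next. The constants $C$, and those implied by $\mathcal O$ and by the two-sided estimate $\sim$, may also depend on $X$ and $K$.

**Theorem 2.1** *Let $r\ge2$, $\theta>1$, let $n\ge1$ be an integer, and let $\phi$ satisfy (2.3). Let $K\subset B_X$ be compact and convex, and suppose that for some $\eta\ge2^{-n}$,*

$$h_k(K)\le\eta\,(n/k)^\theta,\qquad k\ge n.\tag{2.4}$$

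*Then there are an integer $N\le e^{cn}$, functionals $\xi_1,\dots,\xi_N\in X^*$, and finite signed measures $\mu_1,\dots,\mu_N$ on a finite dimensional subspace of $X$, such that*

$$\sup_{F\in\mathcal F_r}\ \sup_{f\in K}\Big|F(f)-\sum_{k=1}^N\Big(\int F\,d\mu_k\Big)\phi(\xi_k(f)+b)\Big|\le c\eta^r.\tag{2.5}$$

The hidden layer is the same for all $F$, and the coefficients are linear in $F$. By the Hahn–Banach theorem, (2.5) therefore holds also for operators which satisfy (2.2) and take values in any Banach space. We write $E_N(K)$ for the infimum of the left side of (2.5) over all $\xi_k$ and $\mu_k$.

We compare these networks with two general kinds of methods. The nonlinear width of DeVore, Howard and Micchelli [7] is

$$\Delta_N(K):=\inf_{\pi,\mathcal M}\ \sup_{F\in\mathcal F_r}\|F-\mathcal M(\pi(F))\|_{C(K)},$$

where $\pi:\mathcal F_r\to\mathbb R^N$ is continuous for the uniform norm on $X$, and $\mathcal M:\mathbb R^N\to C(K)$ is arbitrary. Thus $\Delta_N(K)\le E_N(K)$.

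For identification, we observe $N$ independent, identically distributed pairs $(f_i,y_i)$. The signal $f_i$ has an unknown distribution $\mu$ on $K$. Given $f_i$, the response $y_i$ has mean $F(f_i)$ and variance at most $1$. Put

$$R_N(K):=\inf_{\widehat F}\ \sup\Big(\mathbb E\int|F-\widehat F|^2d\mu\Big)^{1/2}.$$

The infimum is over all estimators, and the supremum is over $F\in\mathcal F_r$, $\mu$, and the law of the noise.

**Theorem 2.2** *Let $r>0$, and let $K\subset B_X$ be compact. If $N\le2^{n-1}$, then*

$$\min\{\Delta_N(K),R_N(K)\}\ge c\,h_n(K)^r.$$

Together, the two estimates give the following characterization.

**Theorem 2.3** *Let $r\ge2$, $\theta>1$, and let $K\subset B_X$ be compact and convex. Let $Q_N$ be any one of $E_N(K)$, $\Delta_N(K)$, $R_N(K)$. Then*

$$Q_N=\mathcal O\big((\log N)^{-r\theta}\big)\quad\Longleftrightarrow\quad h_n(K)=\mathcal O(n^{-\theta}),$$

$$Q_N\sim(\log N)^{-r\theta}\quad\Longleftrightarrow\quad h_n(K)\sim n^{-\theta}.$$

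In this range, the rate for $r=2$ determines the rate for every higher smoothness. No architecture with continuously chosen parameters has a better order than one hidden layer. The proof shows that the order of $R_N(K)$ is attained by clipped linear least squares on the neurons of Theorem 2.1.

Next, we compare the answer with ordinary entropy. Let

$$a(K):=\sup\{a:e_n(K)=\mathcal O(n^{-a})\},\qquad\gamma_r(K):=\sup\{\gamma:\Delta_N(K)=\mathcal O((\log N)^{-\gamma})\}.$$

**Theorem 2.4** *Let $r\ge2$, and let $K\subset B_X$ be compact and convex, with $1<a(K)<\infty$. Then*

$$r\,a(K)\le\gamma_r(K)\le r\,(a(K)+1/2).\tag{2.6}$$

*The first inequality is an equality if $X$ has type $2$, in particular if $X=L^p$, $2\le p<\infty$. The second is an equality if $X=L^1$.*

Thus, in $L^1$, the guess from the introduction is wrong for every such set. The classical example of Hölder signals shows what can happen between these cases.

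**Proposition 2.5** *Let $K$ be a ball of the Hölder space $C^\alpha([-1,1]^s)$, considered in $L^p$, $1\le p\le\infty$. If $\theta:=\alpha/s+\max(1/p-1/2,0)>1$, then $h_n(K)\sim n^{-\theta}$.*

This set has $e_n(K)\sim n^{-\alpha/s}$ for every $p$. For $1<p<2$, the space $L^p$ contains a complemented copy of $\ell^2$. An ellipsoid with semi-axes $j^{-\alpha/s}$ in that copy has $h_n\sim e_n\sim n^{-\alpha/s}$. Hence two convex sets in the same space, with entropy numbers of the same order, can have different exponents $\gamma_r$.

Finally, each of the three restrictions in Theorem 2.3 is needed.

**Proposition 2.6** *(a) For each $r\ge2$, there is a compact set $K'\subset C([-1,1])$, with closed convex hull $K$, such that $h_n(K')\le2^{-n/2}$ and $h_n(K)\le c/n$, but*

$$\Delta_N(K)\ge\Delta_N(K')\ge c(\log N)^{1/2-r},\qquad N\ge2.$$

*(b) If $0<r<2$ and $\max(r,1)<p<2$, then the set in Proposition 2.5 satisfies $\Delta_N(K)\ge C(\log N)^{-r\alpha/s}$, although $\theta>\alpha/s$.*

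## 3 Proofs

The proof of Theorem 2.1 rests on one observation. If $Z=(Z_i)$ is a standard Gaussian vector and $F\in\mathcal F_2$, then averaging $F$ over the perturbation $\sum Z_iv_i$ changes it by at most $\frac12\sum\|v_i\|^2$, however large the norm of the perturbation may be. We first find vectors $v_i$ with $\sum\|v_i\|^2\le c\eta^2$, such that $K$ has small entropy in the corresponding coordinates (Lemmas 3.1–3.5). We then extend the observation to all $r\ge2$ (Lemma 3.6). Last, we approximate Gaussian averages by networks (Lemma 3.7).

A *body* will mean a compact convex set, symmetric about the origin, whose linear span is finite dimensional. Ellipsoids are centered at the origin, and $^\circ$ denotes the polar. We use three results from convex geometry.

**(A)** (Pisier [19, Chapter 7].) Let $1<\kappa<2$. For every body $A$ of dimension $d$, there is an ellipsoid $E$ in its span such that

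$$\log\mathcal N(A,tE)+\log\mathcal N(E,tA)\le c(\kappa)\,d\,t^{-\kappa},\qquad t\ge1.$$

**(B)** (Artstein, Milman and Szarek [1].) There is an absolute constant $c_*\ge1$ such that, for every body $A$ and ellipsoid $E$ with the same span,

$$\log\mathcal N(A,c_*E)\le c_*\log\mathcal N(E^\circ,A^\circ),\qquad\log\mathcal N(E^\circ,c_*A^\circ)\le c_*\log\mathcal N(A,E).$$

**(C)** (Sudakov's inequality and its dual; see [19, Chapter 5].) For $A\subset\ell^2$ and a linear map $U:\mathbb R^m\to X$,

$$t^2\log\mathcal N(A,tB)\le c\Big(\mathbb E\sup_{a\in A}a\cdot Z\Big)^2,\qquad t^2\log\mathcal N(UB,tB_X)\le c\,(\mathbb E\|UZ\|)^2.$$

We begin in Euclidean space, with a halving argument of the kind used in [19].

**Lemma 3.1** *Let $1<\kappa<2$, and let $A$ be a body in a finite dimensional Euclidean space $H$. Suppose that $\log\mathcal N(A,\rho_jB)\le c_02^jn$ for $j\ge0$. Then $H$ is an orthogonal sum of subspaces $W_j$, with $\dim W_j\le2^jn$, whose projections $P_j$ satisfy*

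$$\log\mathcal N(P_jA,t\rho_jB)\le c(c_0,\kappa)\,2^jn\,t^{-\kappa}.\tag{3.1}$$

*Here $t>0$ if $j\ge1$, and $0<t\le1$ if $j=0$.*

PROOF. The constants in this proof depend on $c_0$ and $\kappa$. Choose $J$ with $\dim H\le2^Jn$, and put $V_J=H$.

Suppose that $j\ge1$ and $\dim V_j\le d:=2^jn$. Let $A_j$ be the projection of $A$ on $V_j$, and let $E$ be its ellipsoid from (A). Let $V_{j-1}$ be spanned by the $d/2$ longest axes of $E$, or by all its axes if there are fewer. Put $W_j=V_j\ominus V_{j-1}$. If $P_jE$ has radius $\sigma>0$, then $E$ contains a ball of radius $\sigma$ and dimension $d/2$. Hence

$$(\sigma/\rho_j)^{d/2}\le\mathcal N(E,\rho_jB)\le\mathcal N(E,A_j)\,\mathcal N(A_j,\rho_jB)\le e^{cd}.$$

Thus $P_jE\subset c_1\rho_jB$, and (A) gives (3.1) for $t\ge c_1$. For $t<c_1$, cover each ball of radius $c_1\rho_j$ by $(3c_1/t)^d$ balls of radius $t\rho_j$, and use $\log(3c_1/t)\le ct^{-\kappa}$.

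Finally, put $W_0=V_0$. The same subdivision, applied to the given covering at radius $\rho_0$, proves (3.1) for $j=0$. $\square$

From now on, we fix $\kappa$ with $1/2<1/\kappa<\min(1,\theta-1/2)$. This is possible because $\theta>1$.

**Lemma 3.2** *Let $A$ be a body in a finite dimensional Euclidean space, with $e_k(A)\le\eta(n/k)^\theta$ for $k\ge n$, where $\eta>0$. There is a nondegenerate ellipsoid $E$, the sum of whose squared semi-axes is at most $c_2n\eta^2$, such that*

$$\log\mathcal N(A,tE)\le c_1n\,t^{-\kappa},\qquad0<t\le1.\tag{3.2}$$

PROOF. Apply Lemma 3.1 with $\rho_j=2\eta2^{-j\theta}$. Put $3\delta=\theta-1/2-1/\kappa$ and $\lambda^2=\sum_{j\ge0}2^{-2\delta j}$. Give $E$ the semi-axes $\lambda\rho_j2^{j(1/\kappa+2\delta)}$ on $W_j$. Their squares sum to at most $cn\eta^2\sum_j2^{-2\delta j}$.

The ellipsoid $tE$ contains the product of the balls in $W_j$ of radii $t\rho_j2^{j(1/\kappa+\delta)}$. By (3.1), the left side of (3.2) is therefore at most $cnt^{-\kappa}\sum_j2^{-\kappa\delta j}$. $\square$

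For a linear map $Ua=\sum a_iv_i$ from $\mathbb R^m$ or $\ell^2$ into $X$, write

$$\nu(U):=\Big(\sum\|v_i\|^2\Big)^{1/2}\ge\|U\|.$$

The next lemma is the main step. Lemma 3.2 provides an ellipsoid for each contraction into Hilbert space, and we must find one which serves for all of them.

**Lemma 3.3** *Let $K_0\subset X$ be a body satisfying (2.4) for some $\eta>0$. There are a linear map $U:\mathbb R^m\to X$ with $\nu(U)\le c\eta$, and a body $A\subset\mathbb R^m$ with $UA=K_0$, such that*

$$\log\mathcal N(A,t\sqrt n\,B)\le cn\,t^{-\kappa},\qquad0<t\le1.\tag{3.3}$$

PROOF. Let $V$ be the span of $K_0$; we may assume that $V\ne\{0\}$. Call a quadratic form $q$ on a subspace of $X$ *contractive* if $0\le q(v)\le\|v\|^2$ there. Fix a contractive form $q_0$ on $X$ which is definite on $V$.

For a finite dimensional subspace $Y\supset V$, consider the restrictions to $V$ of the contractive forms on $Y$. These sets are compact and decrease as $Y$ increases. By Tychonoff's theorem, their intersection consists of restrictions of contractive forms on $X$. We may therefore fix $Y$ so large that each contractive form $q$ on $Y$ satisfies

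$$q\le q'+q_0\quad\text{on }V\tag{3.4}$$

for some contractive form $q'$ on $X$.

A positive tensor $S=\sum y_i\otimes y_i$ determines the ellipsoid $E_S=\{\sum a_iy_i:|a|\le1\}$. The square of its support function is $S(\xi)=\sum\xi(y_i)^2$. Quadratic forms are paired with symmetric tensors by $\langle q,S\rangle=\sum q(y_i)$. Let $\mathcal C$ be the set of positive definite $S\in V\otimes V$ for which (3.2) holds with $A=K_0$ and $E=E_S$. In this proof, $c_1$ and $c_2$ keep their values from Lemma 3.2.

On $V$, the form $(q'+q_0)/2$ equals $|Tv|^2$ for a contraction $T:X\to\ell^2$ which is injective on $V$. Apply Lemma 3.2 to $TK_0\subset TV$ and use (3.4). We obtain

$$\inf_{S\in\mathcal C}\langle q,S\rangle\le2c_2n\eta^2\quad\text{for every contractive }q\text{ on }Y.\tag{3.5}$$

Let $\mathcal D$ be the convex set of tensors $\sum v_i\otimes v_i-S'$, where the sum is finite, $v_i\in Y$, $\sum\|v_i\|^2\le3c_2n\eta^2$, and $S'\in Y\otimes Y$ is positive semidefinite. Suppose that $\mathcal D$ does not meet the convex hull of $\mathcal C$. Then a nonzero quadratic form $q$ on $Y$ satisfies $\inf_{\mathcal C}\langle q,\cdot\rangle\ge\sup_{\mathcal D}\langle q,\cdot\rangle$. Since $S'$ is arbitrary, $q\ge0$. Normalize $q$ so that its maximum on the unit sphere of $Y$ is $1$. The supremum is then $3c_2n\eta^2$, contrary to (3.5).

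Consequently, some convex combination $S=\sum\lambda_lS_l$ of elements of $\mathcal C$ satisfies

$$S\le\sum_{i=1}^mv_i\otimes v_i,\qquad\sum_{i=1}^m\|v_i\|^2\le3c_2n\eta^2.\tag{3.6}$$

We claim that $E_S$ still satisfies (3.2), with a larger constant. Take polars in $V^*$. For $0<t\le1$, let $\Xi$ be a maximal subset of $E_S^\circ$ whose distinct points have differences outside $4c_*tK_0^\circ$. Each $\xi\in\Xi$ satisfies $\sum\lambda_lS_l(\xi)\le1$, so the indices with $S_l(\xi)\le4$ have total weight at least $3/4$. Hence, for some $l$, at least half of $\Xi$ lies in $2E_{S_l}^\circ$. A translate of $2c_*tK_0^\circ$ contains at most one point of $\Xi$. By maximality and the second inequality in (B),

$$\mathcal N(E_S^\circ,4c_*tK_0^\circ)\le\#\Xi\le2\,\mathcal N(E_{S_l}^\circ,c_*tK_0^\circ)\le2\exp(c_*c_1nt^{-\kappa}).$$

The first inequality in (B) now gives $\log\mathcal N(K_0,4c_*^2tE_S)\le cnt^{-\kappa}$. Replacing $t$ by $t/(4c_*^2)$ proves the claim.

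Put $Ua=n^{-1/2}\sum a_iv_i$. By (3.6), $\nu(U)\le c\eta$ and $E_S\subset U(\sqrt nB)$. Let $U^+$ be the linear map which assigns to each point in the range of $U$ its preimage of least norm. Then $U^+E_S\subset\sqrt nB$, and $A=U^+K_0$ has the required properties. $\square$

A body covered by $M$ balls of radius $\rho$ lies in $M\rho B$, since it contains the segment $[-a,a]$ with each of its points $a$. Thus (3.3) implies

$$A\subset e^{cn}B.\tag{3.7}$$

We now remove the restriction on the dimension. The proof places $K$ in a $2$-compact set in the sense of Sinha and Karn [21], and needs no approximation property of $X$.

**Lemma 3.4** *Let $K$ satisfy the hypotheses of Theorem 2.1, and let $\epsilon>0$. There are bounded linear maps $L:X\to\mathbb R^m$ and $U:\mathbb R^m\to X$, with $\nu(U)\le c\eta$, and a body $A\subset\mathbb R^m$ satisfying (3.3), with the following property. For each $f\in K$, some $a\in A$ satisfies*

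$$|Lf-a|\le\epsilon,\qquad\|f-Ua\|\le\epsilon.$$

*The constants do not depend on $\epsilon$.*

PROOF. The set $\widetilde K=\{tf-(1-t)g:f,g\in K,\ 0\le t\le1\}$ is compact, convex and symmetric. Using $2^k$ choices for each of $f,g,t$, we get $h_{3k}(\widetilde K)\le h_k(K)+2^{-k}$. Since $\eta\ge2^{-n}$, this set satisfies (2.4) with $3n$ and $c\eta$ in place of $n$ and $\eta$. We may therefore assume that $K$ is symmetric.

Let $\sigma_l\downarrow0$, and choose finite $\sigma_l$-nets $G_l\subset K$, $l\ge0$. Let $K_0$ be the absolutely convex hull of $G_0$. For $l\ge1$, let $K_l$ be the absolutely convex hull of the elements of $G_l-G_{l-1}$ with norm at most $2\sigma_{l-1}$. Every $f\in K$ is the sum of a series with $l$-th term in $K_l$.

Apply Lemma 3.3 to $K_0\subset K$, obtaining $U_0$ and $A_0$. For $l\ge1$, we have $K_l\subset2K\cap2\sigma_{l-1}B_X$. With $\theta'=(1+\theta)/2$, it follows that

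$$\sup_{k\ge1}k^{\theta'}h_k(K_l)\le2\sup_{k\ge1}k^{\theta'}\min\{h_k(K),\sigma_{l-1}\},$$

and the right side tends to $0$ with $\sigma_{l-1}$. Fix $0<\tau<1$. Apply Lemma 3.3 and (3.7) to $K_l$, with $1$ and $\theta'$ in place of $n$ and $\theta$. If the $\sigma_l$ are chosen small enough, a rescaling gives maps $U_l$ such that

$$K_l\subset U_l(2^{-l}\tau B),\qquad\nu(U_l)\le2^{-l}\eta.$$

Identify the orthogonal sum of the domains of all the $U_l$ with $\ell^2$, and let $\mathcal U$ be the sum of these maps. Then $\nu(\mathcal U)\le c\eta$, and every $f\in K$ has the form $\mathcal U(a_0+z)$ with $a_0\in A_0$ and $|z|\le\tau$.

Let $\Pi$ be the orthogonal projection on $(\ker\mathcal U)^\perp$, which is the closure of $\mathcal U^*X^*$. Choose a coordinate projection $\Pi_m$ with $|\Pi a_0-\Pi_m\Pi a_0|\le\tau$ on the compact set $A_0$. Each coordinate of $\Pi_m\Pi$ is a limit of functionals in $\mathcal U^*X^*$. Hence there is a bounded linear map $L:X\to\mathbb R^m$ such that $L\mathcal U$ and $\Pi_m\Pi$ differ by at most $\tau$ on $A_0+B$.

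Put $A=\Pi_m\Pi A_0$, and let $U$ be the restriction of $\mathcal U$ to $\mathbb R^m$. For $a=\Pi_m\Pi a_0$, we have $|Lf-a|\le2\tau$ and $\|f-Ua\|\le2\tau\|\mathcal U\|\le c\tau\eta$. It remains to take $\tau$ small enough. $\square$

**Lemma 3.5** *There is $\delta>0$, depending only on $\theta$, with the following property. If a body $A\subset\mathbb R^m$ satisfies (3.3), then $\mathbb R^m$ is an orthogonal sum of subspaces $W_j$, with $\dim W_j\le2^jn$, such that*

$$\log\mathcal N(P_jA,\sqrt n\,2^{-\delta j}B)\le cn2^{-\delta j},\qquad j\ge0.\tag{3.8}$$

*For $J\ge c_1\log(2n)$, every point of $A$ is within $c\sqrt n\,2^{-\delta J}$ of $W_0+\dots+W_J$.*

PROOF. Choose $\kappa'\in(\kappa,2)$ and put $2\delta=1/\kappa-1/\kappa'$. Apply Lemma 3.1 with $\kappa'$, $\rho_j=\sqrt n\,2^{-j/\kappa}$, and $t=2^{j(1/\kappa'+\delta)}$. This gives (3.8). For $j\ge c_1\log(2n)$, the right side of (3.8) is less than $\log2$. One ball then covers $P_jA$, and by symmetry it may be centered at $0$. Summing the radii over $j>J$ proves the last assertion. $\square$

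Iterated differences of Gaussian averages are a known device for reducing bias. Koltchinskii and Zhilova [11] estimate them by moments of the norm of the Gaussian vector. We need an estimate in terms of $\nu(U)$, which can be much smaller.

**Lemma 3.6** *Let $r\ge2$, let $U:\mathbb R^m\to X$ be linear, and put $\mathcal PF(f)=\mathbb EF(f+UZ)$. Then*

$$\|(I-\mathcal P)^{\lceil r/2\rceil}F\|_\infty\le3\,\nu(U)^r,\qquad F\in\mathcal F_r.$$

PROOF. Write $Ua=\sum a_iv_i$ and $\nu=\nu(U)>0$. We may work in the finite dimensional space spanned by the $v_i$ and the point of evaluation. After mollification, which preserves (2.2), we may assume that $F$ has bounded derivatives of all orders. Put $\mathcal L=\sum\partial_{v_i}^2$. The heat equation gives

$$\|(I-\mathcal P)G\|_\infty\le\tfrac12\|\mathcal LG\|_\infty\tag{3.9}$$

for all such functions $G$. All the operators below commute.

Write $r=2k+\sigma$, with an integer $k\ge1$ and $0\le\sigma<2$. If $\sigma=0$, then $\|\mathcal L^kF\|_\infty\le\nu^{2k}$, and the lemma follows from (3.9).

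Let $\sigma>0$. For a unit vector $w$, put $\delta_t^2G=G(\cdot+tw)-2G+G(\cdot-tw)$. By (2.2), any derivative $G_0$ of $F$ of order $2k$ along unit vectors satisfies $\|\delta_t^2G_0\|_\infty\le2t^\sigma$. For $\sigma>1$, this is seen by writing the second difference as an integral of first differences of $\partial_wG_0$.

Now put $G=\mathcal L^{k-1}F$. By Taylor's formula,

$$\|\nu^{-2}\delta_\nu^2G-\partial_w^2G\|_\infty\le\int_0^1(1-t)\,\|\delta_{t\nu}^2\partial_w^2G\|_\infty\,dt\le\nu^{r-2}.$$

By (3.9),

$$\|(I-\mathcal P)\nu^{-2}\delta_\nu^2G\|_\infty\le\tfrac12\nu^{-2}\|\delta_\nu^2\mathcal L^kF\|_\infty\le\nu^{r-2}.$$

Hence $\|(I-\mathcal P)\partial_w^2G\|_\infty\le3\nu^{r-2}$. Take $w=v_i/\|v_i\|$, multiply by $\|v_i\|^2$, and sum. This gives $\|(I-\mathcal P)\mathcal L^kF\|_\infty\le3\nu^r$. Applying (3.9) $k$ more times completes the proof. $\square$

In the last lemma, we write a Gaussian average as a quadratic form in coherent states, as in Berezin's calculus [4]. We then use the sampling argument of Maurey and Barron [3] and the divided differences of Mhaskar [16].

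**Lemma 3.7** *There is $\epsilon_0>0$, depending only on $n,r,\theta$, with the following property. If a body $A\subset\mathbb R^m$ satisfies (3.3), then there are $N\le e^{cn}$, vectors $w_k\in\mathbb R^m$, and integrable functions $p_k$ on $\mathbb R^m$, such that*

$$\Big|\mathbb Eu(a+Z)-\sum_{k=1}^N\Big(\int up_k\Big)\phi(w_k\cdot a'+b)\Big|\le c2^{-rn}$$

*whenever $u$ is measurable, $|u|\le1$, $a\in A$, and $|a'-a|\le\epsilon_0$.*

PROOF. Put $\epsilon=2^{-rn}$. By Lemma 3.5, there is $J\le cn$, depending only on $n,r,\theta$, such that $A$ is within $\epsilon$ of $W=W_0+\dots+W_J$. We have $d:=\dim W\le e^{cn}$. Put $\epsilon_0=\min(\epsilon,2^{-\delta J})$.

Let $S$ be the projection of $A+\epsilon_0B$ on $W$. By (3.7), $S\subset RB$ with $1\le R\le e^{cn}$. By (3.8), $S$ is covered by at most $e^{cn}$ translates $y_i+Q$ of

$$Q=\{z\in W:|P_jz|\le2\sqrt n\,2^{-\delta j},\ 0\le j\le J\}.$$

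The projection $y\in S$ of $a'$ satisfies $|y-a|\le2\epsilon$, and $a\mapsto\mathbb Eu(a+Z)$ has Lipschitz constant at most $1$. It is therefore enough to approximate $\mathbb Eu(y+Z)$ for $y\in S$, with weights in $W$.

Let $\bar u$ be the function on $W$ obtained by Gaussian averaging of $u$ over $W^\perp$. With $\psi_y(x)=(2\pi)^{-d/4}e^{-|x-y|^2/4}$, we have

$$\mathbb Eu(y+Z)=\langle\bar u\psi_y,\psi_y\rangle_{L^2(W)}.$$

Choose orthonormal coordinates adapted to the $W_j$. The generating function of the Hermite polynomials gives

$$\psi_z=e^{-|z|^2/8}\sum_{\mathbf k\in\mathbb Z_+^d}\frac{(z/2)^{\mathbf k}}{\sqrt{\mathbf k!}}\,H_{\mathbf k},$$

where the Hermite functions $H_{\mathbf k}$ are orthonormal. The squared coefficients form the joint distribution of independent Poisson variables with means $z_i^2/4$.

Let $\omega(\mathbf k)=\sum_j(j+1)|\mathbf k|_j$, where $|\mathbf k|_j$ is the sum of the entries belonging to $W_j$. For $z\in Q$, under this Poisson distribution,

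$$\mathbb E\,2^{\delta\omega(\mathbf k)}\le\exp\Big(\sum_jn2^{-2\delta j}2^{\delta(j+1)}\Big)\le e^{cn}.$$

Thus, for $c_1$ large enough, the terms with $\omega(\mathbf k)>c_1n$ have total squared norm at most $\epsilon^2$. The number of the other terms is at most

$$4^{c_1n}\sum_{\mathbf k}4^{-\omega(\mathbf k)}=4^{c_1n}\prod_j(1-4^{-j-1})^{-\dim W_j}\le4^{c_1n}e^n.$$

Translate the retained Hermite functions by all the $y_i$. Their span has dimension $D\le e^{cn}$, and lies within $\epsilon$ of every $\psi_y$, $y\in S$. Let $g_1,\dots,g_D$ be a real orthonormal basis of this span, and put $\varphi_k(y)=\langle\psi_y,g_k\rangle$. Then

$$\Big|\mathbb Eu(y+Z)-\sum_{k,l=1}^D\langle\bar ug_k,g_l\rangle\,\varphi_k(y)\varphi_l(y)\Big|\le2\epsilon,\qquad y\in S.\tag{3.10}$$

Each coefficient has modulus at most $1$ and is the integral of $u$ against a fixed integrable function. It remains to approximate each product $\varphi_k\varphi_l$ on $W\cap RB$ within $c\tau$, where $\tau=\epsilon/D^2$, using $e^{cn}$ neurons.

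By Plancherel's theorem and the Cauchy–Schwarz inequality, $\varphi_k$ is the Fourier transform of a measure with total variation at most $1$ and first absolute moment at most $\|\nabla\psi_0\|_2=\sqrt d/2$. For $\varphi_k\varphi_l$, the corresponding bounds are $1$ and $\sqrt d$. Discarding the frequencies of norm greater than $\Lambda=\sqrt d/\tau$ causes an error of at most $\tau$. The real part of what remains is $\lambda\,\mathbb E\cos(w\cdot y+\vartheta)$, with $0\le\lambda\le1$, for a random pair $(w,\vartheta)$ with $|w|\le\Lambda$.

Replace this expectation by the mean of $M$ independent samples. At a fixed point, the error exceeds $\tau$ with probability at most $2e^{-M\tau^2/2}$, by Hoeffding's inequality. The ball has a $(\tau/\Lambda)$-net with at most $(3R\Lambda/\tau)^d$ points. Hence, for some $M\le e^{cn}$, there is a choice of samples with error at most $3\tau$ on the whole ball.

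On $|t|\le R\Lambda$, the function $\cos(t+\vartheta)$ is within $\tau$ of its Taylor polynomial of a degree $k_0\le c(R\Lambda+\log(1/\tau))\le e^{cn}$. Finally,

$$h^{-j}\sum_{i=0}^j(-1)^{j-i}\binom ji\phi(iht+b)\longrightarrow\phi^{(j)}(b)\,t^j\qquad(h\to0)$$

uniformly on bounded intervals. By (2.3), the polynomial is within $\tau$ of a combination of the $k_0+1$ neurons $\phi(iht+b)$. Substitution into (3.10) gives a network with at most $D^2M(k_0+1)\le e^{cn}$ neurons. $\square$

PROOF OF THEOREM 2.1. Apply Lemma 3.4 with $\epsilon=\min(\epsilon_0,2^{-rn})$, and define $\mathcal P$ from the resulting map $U$. Put $q=\lceil r/2\rceil$ and $\widetilde F=\sum_{j<q}(I-\mathcal P)^jF$. Then $|\widetilde F|\le2^q$ and $F-\mathcal P\widetilde F=(I-\mathcal P)^qF$.

For $f\in K$, choose $a$ as in Lemma 3.4. By (2.2) and Lemma 3.6,

$$|F(f)-\mathbb E\widetilde F(U(a+Z))|\le2^{-rn}+c\eta^r.$$

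Apply Lemma 3.7 to $u=2^{-q}\widetilde F\circ U$ and $a'=Lf$, and put $\xi_k(f)=w_k\cdot Lf$. The coefficients are integrals of $F$ against fixed finite signed measures on the range of $U$. Since $2^{-n}\le\eta$, this proves (2.5). $\square$

The lower bound follows the method of [7] and [17], with the bumps built in Hilbert space.

PROOF OF THEOREM 2.2. Let $0<\rho<h_n(K)\le1$. There are a contraction $T:X\to\ell^2$ and $2^n$ points $f_i\in K$ with $|Tf_i-Tf_j|>\rho$ for $i\ne j$. Fix a smooth function $\chi$ with $\chi(0)=1$ which vanishes on $[1/4,\infty)$. For $|t_i|\le1$, put

$$F_t(f)=c\rho^r\sum_it_i\,\chi\big(|Tf-Tf_i|^2/\rho^2\big).\tag{3.11}$$

The terms have disjoint supports, and $\|D^jF_t\|\le\rho^{r-j}/2$ for $j\le\ell+1$ if $c$ is small. Considering separately the distances below and above $\rho$, we see that $F_t\in\mathcal F_r$.

Use $N+1$ of the points, and let $t$ run over the boundary of $[-1,1]^{N+1}$. By the Borsuk–Ulam theorem, every continuous $\pi$ satisfies $\pi(F_t)=\pi(F_{-t})$ for some $t$. These two functionals receive the same model and differ by $2c\rho^r$ at a point of $K$. Thus $\Delta_N(K)\ge c\rho^r$.

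For $R_N$, let $\mu$ be uniform on all $2^n$ points, let the $t_i$ be independent random signs, and take no noise. At least half of the points are not observed, and their signs are independent of the data. Hence $R_N(K)^2\ge c^2\rho^{2r}/2$. Now let $\rho\uparrow h_n(K)$. $\square$

PROOF OF THEOREM 2.3. We first show that, under the hypotheses of Theorem 2.1,

$$Q_N\le c\eta^r\qquad\text{for }N\ge e^{c_1n}.\tag{3.12}$$

Only $R_N$ needs an argument. Fit the $M\le e^{cn}$ neurons of Theorem 2.1 by least squares, and clip the result to $[-1,1]$. Let $\bar F$ be the conditional expectation of $F(f)$ given $(\xi_k(f))_{k\le M}$. By (2.5), $\bar F$ is within $c\eta^r$ of the network and of $F$.

For a bounded regression function and bounded conditional variance, the mean squared error of clipped least squares in an $M$ dimensional space is at most $cM(1+\log N)/N$ plus eight times the squared $L^2(\mu)$ distance from that space [8, Theorem 11.3]. Applied to $\bar F$, this gives (3.12) when $c_1$ is large enough.

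The first equivalence follows from (3.12) and Theorem 2.2, as does the implication from right to left in the second. Suppose that $Q_N\sim(\log N)^{-r\theta}$, so that $h_k(K)\le Ck^{-\theta}$. Fix $1<\theta'<\theta$. For every $\lambda\ge1$,

$$\eta_n:=2^{-n}+\sup_{k\ge n}(k/n)^{\theta'}h_k(K)\le2^{-n}+\lambda^{\theta'}h_n(K)+C\lambda^{\theta'-\theta}n^{-\theta}.$$

By (3.12), applied with $\theta'$, the sequence $n^\theta\eta_n$ is bounded away from zero. Choosing $\lambda$ large and fixed, we conclude the same for $n^\theta h_n(K)$. $\square$

PROOF OF THEOREM 2.4. Let $\theta_0=\sup\{\theta:h_n(K)=\mathcal O(n^{-\theta})\}$. Then $\theta_0\ge a(K)>1$, and Theorem 2.3 gives $\gamma_r(K)=r\theta_0$.

Let $1<\theta<\theta_0$, and apply Lemma 3.4 with $\epsilon=\eta=Cn^{-\theta}$. The set $K$ is covered by $e^{cn}$ translates of $\sqrt n\,UB+\eta B_X$. Since $\|U\|\le c\eta$, we get $a(K)\ge\theta-1/2$. This proves (2.6). If $X$ has type $2$, then $\mathbb E\|UZ\|\le C\eta$, and (C) gives $\mathcal N(\sqrt n\,UB,\eta B_X)\le e^{Cn}$. Thus $a(K)\ge\theta$ in this case.

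Now let $X=L^1$, and let $T:L^1\to\ell^2$ be a contraction. We first show, by Maurey's method, that every $m$ dimensional subspace $V$ satisfies

$$\mathcal N(TB_V,4n^{-1/2}B)\le2(3m)^n.\tag{3.13}$$

We can write $Tf=\int f(x)\tau(x)\,dx$, with $\tau(x)\in\ell^2$ and $|\tau(x)|\le1$. Let $w$ be the mean of the absolute values of an Auerbach basis of $V$. Then $w$ is a probability density, and $|f|\le mw$ for $f\in B_V$. Let $\mathbb P$ be the law of an independent pair $(x,\sigma)$, where $x$ has density $w$ and $\sigma$ is uniform on $\{-1,0,1\}$.

For $f\in B_V$, let $\mathbb P_f$ give the density $|f(x)|$ to $(x,\operatorname{sgn}f(x))$, and the density $(1-\|f\|_1)w(x)$ to $(x,0)$. Then $\mathbb P_f\le3m\,\mathbb P$, and $\sigma\tau(x)$ has mean $Tf$ under $\mathbb P_f$. By Chebyshev's inequality, the average of $n$ independent copies is within $2/\sqrt n$ of $Tf$ with probability at least $3/4$. Under $\mathbb P$, the same event has probability at least $\frac34(3m)^{-n}$. These events are disjoint for points $Tf$ more than $4/\sqrt n$ apart, which proves (3.13).

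Let $1<a<a(K)$. Lemmas 3.4 and 3.5, used with $n=1$, show that for all large $J$, the set $K$ is within $C2^{-\delta J}$ of a subspace of dimension at most $2^{J+1}$. Hence, for each large $n$, it is within $n^{-a-1}$ of a subspace $V$ of dimension at most $n^C$. Since $e_n(K)\le Cn^{-a}$, the set $K$ is covered by $2^n$ translates of $Cn^{-a}B_V+2n^{-a-1}B_X$. By (3.13),

$$h_{\lceil Cn\log n\rceil}(K)\le Cn^{-a-1/2}.$$

Therefore $\theta_0\ge a(K)+1/2$. $\square$

PROOF OF PROPOSITION 2.5. We may center the ball at $0$. Put $q=\min(p,2)$, and divide $[-1,1]^s$ into $D\ge n$ congruent cubes $I$, with $D\sim n$. A fixed multiple of $f\mapsto(|I|^{1/q-1}\int_If)_I$ is a contraction from $L^p$ into $\ell^q$, and hence into $\ell^2$. Placing a smooth bump in each $I$, we see that the image of $K$ contains a $D$ dimensional cube of side $CD^{-\alpha/s-1/q}$. A comparison of volumes in $\ell^2$ gives $h_n(K)\ge Cn^{-\theta}$. The same comparison in $\ell^q$ gives $e_n(K)\ge Cn^{-\alpha/s}$.

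The classical estimate $e_n(K)\le Cn^{-\alpha/s}$ [10] settles the case $p\ge2$. Let $p<2$. By local Taylor approximation, every $f\in K$ is a sum $\sum_{j\ge0}f_j$, where $f_j$ is a piecewise polynomial of degree less than $\alpha$ on $D_j=2^{js}$ congruent cubes, and $\|f_j\|_\infty\le CD_j^{-\alpha/s}$. Expand $f_j$ in scaled monomials on these cubes. This gives $f_j\in U_jB$, for a fixed map $U_j$ with

$$\operatorname{rank}U_j\le CD_j,\qquad\nu(U_j)\le CD_j^{1-\alpha/s-1/p}=CD_j^{1/2-\theta}.$$

Let $T$ be a contraction into $\ell^2$, and choose $J$ with $D_J\sim n$. The expected supremum in (C) for the set $TU_jB$ is at most $\nu(U_j)$. Hence $\sum_{j>J}TU_jB$ is covered by $e^{Cn}$ balls of radius $n^{-\theta}$.

For $j\le J$, (C) covers $TU_jB$ by $e^{CD_j}$ balls of radius $D_j^{-\theta}$. Subdividing them, we obtain $\exp(CD_j(1+J-j))$ balls of radius $2^{j-J}n^{-\theta}$. Adding the radii and the logarithms of the cardinalities gives $\log\mathcal N(TK,Cn^{-\theta}B)\le Cn$. $\square$

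PROOF OF PROPOSITION 2.6. (a) Choose disjointly supported continuous functions $g_j$, $j\ge1$, and points $x_j$, with $0\le g_j\le1=g_j(x_j)$. Put $\rho_j=(\log(j+2))^{-1/(2r)}$ and $K'=\{0\}\cup\{\rho_jg_j:j\ge1\}$.

For a contraction $T$ into $\ell^2$, averaging over signs gives $\sum|Tg_j|^2\le1$. The $k$-th largest of the norms $|Tg_j|$ is thus at most $k^{-1/2}$, and $h_n(K')\le2^{-n/2}$. By the theorem of Ball and Pajor [2], the absolutely convex hull of a sequence in Hilbert space with norms at most $k^{-1/2}$ has $n$-th entropy number at most $c/n$. Hence $h_n(K)\le c/n$.

Let $m=N+1$, $\rho=\rho_m/4$, and $\lambda=\rho^{-1}\log m$. For $t\in[-1,1]^m$, put

$$S_t(f)=\lambda^{-1}\log\sum_{j=1}^m\exp\big(\lambda f(x_j)+\lambda\rho t_j\big),\qquad F_t=c\lambda^{1-r}(S_t-S_{-t}).$$

A derivative of $S_t$ of order $k\ge1$ along unit vectors is $\lambda^{k-1}$ times a joint cumulant of variables bounded by $1$. Also, $|S_t-S_{-t}|\le2\rho$. Thus $F_t\in\mathcal F_r$ for small $c$, as in the proof of Theorem 2.2.

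At $f=\rho_ig_i$, $i\le m$, the value of $S_{\pm t}$ lies between $\rho_i\pm\rho t_i$ and $\rho_i\pm\rho t_i+\rho$. If $|t_i|=1$, it follows that $|F_t(\rho_ig_i)|\ge c\rho\lambda^{1-r}$. Since $t\mapsto F_t$ is odd and continuous, the Borsuk–Ulam argument gives

$$\Delta_N(K')\ge c\rho^r(\log m)^{1-r}\ge c(\log N)^{1/2-r}.$$

(b) By the lower bound for $e_n(K)$ proved above, $K$ contains $N+1$ points at mutual $L^p$ distances greater than $\rho=C(\log N)^{-\alpha/s}$, where we may assume $\rho\le1$. In (3.11), replace the argument of $\chi$ by $\|f-f_i\|_p^p/\rho^p$. The supports remain disjoint.

The derivative of $\|f\|_p^p$ is $p|f|^{p-1}\operatorname{sgn}f$, which is Hölder continuous of order $p-1$ as a map into the dual of $L^p$. Thus $F_t$, its derivative, and the Hölder constant of this derivative are bounded by small multiples of $\rho^r$, $\rho^{r-1}$, and $\rho^{r-p}$, respectively. Since $r<p$, we get $F_t\in\mathcal F_r$. The Borsuk–Ulam argument now gives $\Delta_N(K)\ge C\rho^r$. $\square$

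## 4 Conclusions

For smoothness $r\ge2$, we have determined how the complexity of approximating functionals depends on a compact convex set of signals, provided that its Hilbertian entropy numbers have the order $n^{-\theta}$ with $\theta>1$. In every Banach space, the best error is of the order $(\log N)^{-r\theta}$. Here $N$ may count neurons in one fixed hidden layer, continuously chosen parameters of any model, or noisy observations. In spaces of type $2$, the exponent can be read from ordinary entropy. In $L^1$, it is larger by $r/2$ for every compact convex set with $1<a(K)<\infty$.

The training of our networks is linear, but the hidden layer is obtained by existence arguments, and we have not bounded the size of the coefficients. The upper estimate uses the smoothness of the functional on the whole space. Proposition 2.6 shows that different invariants are needed for $1<r<2$, for sets with more slowly decaying entropy, and for nonconvex sets. We leave their determination open.
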